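# Approximating the likelihood of Markovian-regime-switching models with many independent regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markovian-regime-switching (MRS) model with independent regimes, a hidden Markov chain decides which of several independent processes is observed. With $k$ stationary Gaussian AR(1) regimes, the forward algorithm of Bean, Lewis and Nguyen and its truncation both have costs exponential in $k$. We give a randomised forward algorithm whose cost is polynomial in $k$ when the autoregressive coefficients are bounded in modulus by a fixed $\phi<1$. It approximates the likelihood to a prescribed relative error, and the E-step to a prescribed additive error, in three settings: bounded standardised data, data generated by the model, and arbitrary data when heavy-tailed i.i.d. regimes can absorb outliers and the switching probabilities are bounded below. In the first two settings the transition matrix is arbitrary, and the cost is polynomial in $\Gamma=\prod_{n=1}^k(1-\phi^{2n})^{-1}$, which is bounded in $k$. When $k$ and the memory $1/(1-\phi)$ are large, every filter that prunes regime histories must store a power of $\Gamma$ of them in the worst case. For bounded data of length $T$, our algorithm runs in polynomial time up to memory $O(\log T)$. Under the randomised Satisfiability Hypothesis, no algorithm does so for memory $(\log T)^{1+\eta}$. The key idea is to resample histories by their share of the filtering density at random values of the hidden processes.

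*Keywords*: Electricity price model, forward algorithm, hidden Markov model, Markov-switching time series, particle filter, computational complexity

## 1 Introduction

MRS models with independent regimes are widely used for wholesale electricity prices [1, 2, 3]. A base process keeps evolving, unobserved, during a price spike, and prices return to it as soon as the spike ends. The same structure appears whenever several sources share one channel [4, 5]. Inference is difficult because an observation depends on the previous observation from its own regime, and we do not know which observation that was.

Bean, Lewis and Nguyen [1] made exact inference possible by recording the time since the last visit to each AR(1) regime. For $M$ regimes, of which $k$ are AR(1), and $T$ observations, their algorithms cost $\mathcal O(M^2T^{k+1}k^k)$. Truncating the counters at $D$ reduces this to $\mathcal O(M^2TD^kk^k)$, with an error that they examine by simulation. Both costs are exponential in $k$. It is natural to ask whether this is a feature of the algorithms or of the model.

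We show that the answer depends on how long the regimes remember their past. With bounded memory, and under mild conditions on the data, the likelihood and the E-step can be approximated in polynomial time for any number of regimes. With long memory they cannot be, in the worst case, under standard complexity assumptions. Approximation is also essential, since evaluating the likelihood to high precision is NP-hard even for short memory.

The rest of the paper is organised as follows. Section 1.1 states the results and Section 1.2 reviews earlier methods. Section 2 constructs the algorithm and bounds its error. Section 3 evaluates the bounds for AR(1) regimes, for data with spikes, and for regimes of higher order. Section 4 treats the E-step, Section 5 proves the lower bounds, and Section 6 concludes.

### 1.1 Independent-regime models: Setting and results

Let $\{R_t\}$ be a Markov chain on $\mathcal S=\{1,\dots,M\}$ with initial distribution $(\pi_i)$ and transition matrix $[p_{ij}]$. We observe $X_t=B_t^{R_t}$, where $\{R_t\},\{B^1_t\},\dots,\{B^M_t\}$ are independent. For $j\le k$,
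$$B_t^j=m_j+\sigma_jY_t^j,$$
where $\{Y^j_t\}$ is a stationary Gaussian AR(1) process with mean 0, variance 1 and coefficient $\phi_j$. For $j>k$, the $B^j_t$ are i.i.d. with a density $f_j$ that we can evaluate.

Given data $x=x_{0:T}$ with $T\ge1$, let $f(r,x)$ be the joint density of the regime path $r\in\mathcal S^{T+1}$ and the data. The likelihood is $L=\sum_rf(r,x)$, and we assume $L>0$. Put $y_{t,j}=(x_t-m_j)/\sigma_j$ for $j\le k$, and call $A=\max_{t,j}|y_{t,j}|$ the *amplitude* of the data.

The model has *memory at most* $\tau\ge2$ if $|\phi_j|\le\phi:=1-1/\tau$ for all $j\le k$. Define
$$\Gamma=\Gamma(k,\tau)=\prod_{n=1}^k\frac1{1-\phi^{2n}},\qquad \kappa=\min(k,\tau).$$
Then
$$\log\Gamma\le\frac{\pi^2\tau}{12}\qquad\text{and}\qquad\log\Gamma\le\frac32\,\kappa\log\frac{e\tau}{\kappa}.\tag{1}$$
The first bound follows by comparison with $\int_0^\infty-\log(1-e^{-2u/\tau})\,du$, and implies the second if $k\ge\tau$. If $k<\tau$, use $(1-\phi^{2n})^{-1}\le1+\tau/(2n)\le3\tau/(2n)$ and $k!\ge(k/e)^k$.

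For data with large outliers we use the following *spike condition*, with constants $p_*,A_0,\beta>0$:

> All $\pi_i$ and $p_{ij}$ are at least $p_*$. Whenever $|y_{t,j}|>A_0$, some i.i.d. regime $l$ has $\sigma_jf_l(x_t)\ge e^{-\beta|y_{t,j}|}$.

The second requirement holds for every data set if the model has a spike regime and a drop regime with shifted Gamma or log-normal laws, as in [1, Section 6]. The constants then depend on those laws and on the range of the $m_j$ and $\sigma_j$.

Costs count arithmetic operations, density evaluations and random draws.

**Theorem 1.** *Let the memory be at most $\tau$ and let $0<\varepsilon\le1/2$. With suitable sample sizes, Algorithm 1 returns an estimate $\widehat L$ for which each of the following holds with probability at least $0.9$.*

*(i) For any transition matrix and any data of amplitude $A$, we have $|\widehat L/L-1|\le\varepsilon$ at cost*
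$$\mathcal O\big(kM^2T^2\,\Gamma^{2+8A^2}\varepsilon^{-2}\log(T/\varepsilon)\big).$$

*(ii) In the same setting, $-\varepsilon T\le\log\widehat L-\log L\le3$ at cost*
$$\mathcal O\big(kM^2T\,\Gamma^{2+8A^2}\varepsilon^{-3}\log^2(T/\varepsilon)\big).$$

*(iii) Suppose that the data are generated by the model whose likelihood is evaluated. For any transition matrix, any i.i.d. regimes, and all data outside a set of probability $\eta$, we have $|\widehat L/L-1|\le\varepsilon$ at cost*
$$\mathcal O\big(kM^2T^3\,\Gamma^4\eta^{-2}\varepsilon^{-3}\big).$$

*(iv) Suppose that the spike condition holds, and run the algorithm on the restricted paths of Section 3.2. For fixed $\tau$, $A_0$ and $\beta$, and data of any amplitude, we have $|\widehat L/L-1|\le\varepsilon$ at a cost polynomial in $M$, $T$, $1/\varepsilon$ and $1/p_*$.*

By (1), the factor $\Gamma$ does not grow with $k$. For fixed memory and amplitude, part (i) therefore gives every $k$ essentially the order $T^2$ that the exact algorithm attains for $k=1$.

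To state the converse, call an initial segment $r_{0:t}$ of a path a *history*. A *pruning filter* stores weighted histories and alternates two steps. It extends each history in all possible ways, updating the weights exactly. It then replaces each weight by a nonnegative random weight whose conditional mean is no larger, using only the data seen so far. Its output is the sum of the final weights. Beam search, the filters of [8, 9] and Algorithm 1 are of this type.

The *randomised Satisfiability Hypothesis* says that for no $\eta>0$ can a randomised algorithm decide 3SAT with $m$ clauses in time $\exp(\mathcal O(m^{1-\eta}))$. This is the randomised form of a hypothesis of Stearns and Hunt [16]. We do not use the exponential time hypothesis, whose refutation was announced in 2026 (see [17]).

**Theorem 2.** *The following hold for instances with $A\le3/2$ and $M\le2k+3$.*

*(i) There are absolute constants $c,\kappa_0>0$ with the following property. If $\min(k,\tau)\ge\kappa_0$, there are a model with at most $k$ AR(1) regimes and memory at most $\tau$, and a length $T\le\tau$, such that any pruning filter that attains $\mathbb P(\widehat L\ge L/2)\ge2/3$ on all such data must at some time store $\Gamma^c/2$ histories in expectation.*

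*(ii) Assume the randomised Satisfiability Hypothesis and let $\eta>0$. No randomised polynomial-time algorithm approximates $L$ within a factor 2 on all instances with $k\le\tau\le(\log T)^{1+\eta}$.*

*(iii) If the memory may be polynomial in $T$, approximating $L$ within a factor 2 is W[2]-hard with parameter $k$.*

*(iv) Computing $L$ with relative error $2^{-p}$, for $p$ given in unary, is NP-hard under Turing reductions, even if all $|\phi_j|\le1/2$.*

Part (i) is unconditional. Together with Theorem 1(i), it shows that pruning filters need $\Gamma^{\Theta(1)}$ histories, up to polynomial factors. Part (ii) shows that the range $\tau=\mathcal O(\log T)$, in which Theorem 1(i) gives polynomial time for bounded data, is almost the largest possible. Part (iii) shows that, for long memory, the exponent of $T$ must grow with $k$, as it does in [1], unless W[2] is fixed-parameter tractable.

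### 1.2 Existing methods

The EM-like algorithm of Janczura and Weron [3], the collapsing filter of Kim [6] and the variational method of Ghahramani and Hinton [4] are inexpensive, but come without bounds on the error in the likelihood. An example in [1] shows that the first can fail badly. Lerner and Parr [7] proved hardness of inference in conditionally Gaussian networks, and Landwehr [5] did so for interleaved finite-state models. Those results do not concern stationary AR(1) regimes or the role of memory.

The closest algorithms to ours are the mixture Kalman filter [8] and the discrete particle filter [9]. They resample histories according to their current weights. A history of negligible weight may, however, be the only good explanation of later data. The standard non-asymptotic variance bounds for such filters exclude this through mixing assumptions [10]. We make no mixing assumption on the hidden chain, and our bounds hold for each fixed data set.

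Several ideas are borrowed. Sampling a term according to its largest possible relative contribution is the sensitivity sampling of Langberg and Schulman [11]. Random grids for dynamic programming go back to Rust [12]. Preserving a weighted family against all continuations by means of random test objects is familiar from colour coding and its counting versions [13, 14]. Keeping a separate sample for each state of a finite automaton follows [15]. To our knowledge, the computable sensitivity bound in Lemma 4 and its consequences for MRS models are new.

## 2 A randomised forward algorithm

The idea is to keep a history if it dominates the filtering density *somewhere*, even where that density is very small. A history can matter later only if it matters at values of the hidden processes that the full data make plausible. A random grid finds such values, provided that the data do not locate the hidden processes too precisely.

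### 2.1 Splitting a path at time $t$

Write a path as $(c,q)$, with history $c=r_{0:t}$ and continuation $q=r_{t+1:T}$. Let $f(c)$ be the joint density of $c$ and $x_{0:t}$. When $f(c)>0$, put $h_{c,q}=f((c,q),x)/f(c)$.

Fix $t<T$ and $i\in\mathcal S$. Let $Z=(Y^j_t)_{j\le k,\,j\ne i}$, and let $\nu$ be its law, which is standard Gaussian. For a history $c$ ending in $i$, let $a_c$ be the density, with respect to $\nu$, of the law of $Z$ given $c$ and $x_{0:t}$.

Under this conditional law the coordinates are independent. Coordinate $j$ is $N(\phi_j^ny_{t-n,j},\,1-\phi_j^{2n})$ if $c$ last visited $j$ at time $t-n$, and is $N(0,1)$ if $c$ never visited $j$. So $a_c$ is everywhere positive, and is determined by the counters of [1].

The Markov property gives
$$h_{c,q}=\int a_c\,b_{i,q}\,d\nu,\tag{2}$$
where $b_{i,q}(z)$ is the density of $q$ and $x_{t+1:T}$ given $R_t=i$, $X_t=x_t$ and $Z=z$. This function depends on $c$ only through $i$. For a path $r=(c,q)$ with $f(r,x)>0$, define
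$$g_{c,q}=\frac{a_c\,b_{i,q}}{h_{c,q}},\qquad\chi_t(r)=\int g_{c,q}^2\,d\nu\ \ge1.$$
Thus $g_{c,q}$ is the density of $Z$ given the whole path and all the data. The error bounds in this section use only (2) and the positivity of $a_c$.

### 2.2 Constructing the algorithm

**Algorithm 1: The forward algorithm with sample sizes $N$ and $J$**

*Step 1.* Store each history $c=(i)$ with $f(c)>0$, with weight $w_c=f(c)$.

*Step 2.* For $t=0,\dots,T-1$, perform (a) and (b).

(a) *Thin.* Treat each $i\in\mathcal S$ independently, and consider the stored histories ending in $i$, if there are any. Draw $z_1,\dots,z_J$ independently from $\nu$, and compute
$$s_c=\frac1J\sum_{n=1}^J\frac{w_c\,a_c(z_n)}{\sum_{c'}w_{c'}\,a_{c'}(z_n)}.$$
Draw $N$ histories independently from the distribution $(s_c)$. If $c$ is drawn $n_c$ times, multiply $w_c$ by $\zeta_c=n_c/(Ns_c)$.

(b) *Extend.* Replace each history $c$ of positive weight by the histories $(c,j)$, $j\in\mathcal S$, with weights $w_cf((c,j))/f(c)$. Discard histories of weight zero.

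*Step 3.* Return $\widehat L=\sum_cw_c$.

For a function $\psi\ge0$ on paths, put $L(\psi)=\sum_rf(r,x)\psi(r)$, and let $\widehat L(\psi)=\sum_cw_c\psi(c)$ be the corresponding sum over the final list. Using the weights just before thinning at time $t$, define
$$V_t(\psi)=\sum_c\sum_qw_c\,h_{c,q}\,\psi(c,q),\qquad V_t=V_t(1).$$
These quantities are used only in the analysis.

**Lemma 3.** *Algorithm 1 costs $\mathcal O(kM^2TNJ)$. For each $\psi$, the sequence $V_t(\psi)$ is a martingale with $V_0(\psi)=L(\psi)$ and $V_T(\psi)=\widehat L(\psi)$. In particular, $\widehat L$ is unbiased.*

*Proof.* At most $MN$ histories survive thinning, so at most $M^2N$ are ever stored. We store each as a pointer to its parent, together with its counters. Evaluating $a_c$ at the $J$ points costs $\mathcal O(kJ)$, which gives the cost.

Extension leaves the double sum unchanged. Given the grid, $s_c>0$ and $\zeta_c$ has mean 1, so thinning preserves its conditional expectation. ∎

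### 2.3 Error bounds

We use the following inequality [18]. If $U_1,\dots,U_n$ are i.i.d. and nonnegative, with $\mathbb EU_1^2\le v$, then for $u>0$,
$$\mathbb P\Big(\frac1n\sum_lU_l\le\mathbb EU_1-u\Big)\le\exp\Big(-\frac{nu^2}{2v}\Big).\tag{3}$$
It follows from Markov's inequality and $e^{-y}\le1-y+y^2/2$ for $y\ge0$.

**Lemma 4 (One thinning step).** *Let $0\le\psi\le1$, and let $\mathbb E_t$ denote expectation given the state of the algorithm before thinning at time $t$. Then $V_{t+1}(\psi)-V_t(\psi)=\Delta'_t+\Delta''_t$, where $\mathbb E_t\Delta'_t=0$ and*
$$\mathbb E_t(\Delta'_t)^2\le\frac4N\,V_t\,V_t(\chi_t),\qquad\mathbb E_t|\Delta''_t|\le2\,V_t\big(e^{-J/(8\chi_t)}\big).$$

*Proof.* Fix $i$ and $q$, and let $c$ range over the stored histories ending in $i$. Put $W=W_{i,q}=\sum_cw_ch_{c,q}$. We may assume $W>0$, in which case every $h_{c,q}$ is positive by (2). Write
$$u_c=\frac{w_ch_{c,q}}W,\qquad g_c=g_{c,q},\qquad\chi_c=\chi_t(c,q),\qquad\bar g=\sum_cu_cg_c.$$
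Since $u_cg_c=w_ca_cb_{i,q}/W$, the unknown factor $b_{i,q}$ cancels from $u_cg_c/\bar g$ wherever it is positive. With the convention $0/0=0$, we obtain
$$s_c\ge\frac{u_c}J\sum_{n=1}^J\frac{g_c(z_n)}{\bar g(z_n)}.\tag{4}$$

Let $\hat g_c=J^{-1}\sum_ng_c(z_n)$, and call $c$ *covered* if $\hat g_c\ge1/2$. By the Cauchy–Schwarz inequality and (4),
$$\hat g_c^{\,2}\le\frac{s_c}{u_c}\cdot\frac1J\sum_ng_c(z_n)\bar g(z_n).$$
Multiplying by $u_c^2/s_c$ and summing gives
$$\sum_{c\text{ covered}}\frac{u_c^2}{s_c}\le\frac4J\sum_n\bar g(z_n)^2.\tag{5}$$
By convexity, the right-hand side has expectation at most $4\sum_cu_c\chi_c$.

The pair $(i,q)$ contributes $W\sum_c(\zeta_c-1)u_c\psi(c,q)$ to the increment. Split this sum into $\Delta'_{i,q}$, from the covered histories, and $\Delta''_{i,q}$, from the others.

Given the grid, $\Delta'_{i,q}$ is a centred average of $N$ independent draws. Its variance is at most $W^2/N$ times the left-hand side of (5). Hence
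$$\mathbb E_t(\Delta'_{i,q})^2\le\frac4N\,W_{i,q}\sum_cw_ch_{c,q}\chi_c.$$
Each $g_c(z_n)$ has mean 1 and second moment $\chi_c$. By (3), $c$ is uncovered with probability at most $e^{-J/(8\chi_c)}$. Given the grid, $|\zeta_c-1|$ has mean at most 2. Hence
$$\mathbb E_t|\Delta''_{i,q}|\le2\sum_cw_ch_{c,q}\,e^{-J/(8\chi_c)}.$$

Now sum over $(i,q)$. For $\Delta'_t$, apply Minkowski's inequality and then the Cauchy–Schwarz inequality, noting that $\sum_{i,q}W_{i,q}=V_t$. For $\Delta''_t$, apply the triangle inequality. ∎

Below, $\mathbb E[\,\cdot\mid x]$ denotes expectation over the posterior distribution of the regime path.

**Theorem 5 (Relative error).** *Let $0\le\psi\le1$ and $0<\varepsilon\le1$, and put*
$$\delta=\frac{32}{\varepsilon^2N}\sum_{t<T}\mathbb E[\chi_t\mid x]+\frac4\varepsilon\sum_{t<T}\mathbb E\big[e^{-J/(8\chi_t)}\bigm| x\big].$$
*With probability at least $1-2\delta$, both $|\widehat L-L|\le\varepsilon L$ and $|\widehat L(\psi)-L(\psi)|\le\varepsilon L$.*

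*Proof.* Let $t^*$ be the first $t$ with $V_t>2L$, or $T$ if there is none. Put $S'=\sum_{t<t^*}\Delta'_t$ and $S''=\sum_{t<t^*}\Delta''_t$.

By Lemma 3, $\mathbb EV_t(\varphi)=L\,\mathbb E[\varphi\mid x]$ for every $\varphi\ge0$. Lemma 4 and the orthogonality of martingale differences therefore give
$$\mathbb E(S')^2\le\frac{8L^2}N\sum_{t<T}\mathbb E[\chi_t\mid x],\qquad\mathbb E|S''|\le2L\sum_{t<T}\mathbb E\big[e^{-J/(8\chi_t)}\bigm|x\big].$$
Applying the inequalities of Chebyshev and Markov at the level $\varepsilon L/2$, we find that $|V_{t^*}(\psi)-L(\psi)|\le\varepsilon L$ with probability at least $1-\delta$.

The same holds for $\psi=1$. In that event $V_{t^*}\le2L$, which forces $t^*=T$. ∎

A guarantee for the loglikelihood per observation needs far fewer samples.

**Theorem 6 (Near-linear time).** *Suppose that $\chi_t(r)\le\bar\chi$ for all $t<T$ and all $r$ with $f(r,x)>0$. Let $0<\varepsilon\le1/8$, and take*
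$$N\ge8\bar\chi\,\varepsilon^{-3}\log(40T),\qquad J\ge32\bar\chi\log(40T/\varepsilon).$$
*Then $-8\varepsilon T\le\log\widehat L-\log L\le3$ with probability at least $0.9$.*

*Proof.* The upper bound fails with probability at most $e^{-3}<1/20$, by unbiasedness.

For the lower bound, condition on the state at time $t$, with $V_t>0$, and use the notation of Lemma 4. Give the pair $(c,q)$ the mass $w_ch_{c,q}$, and put $\Lambda=\bar\chi/\varepsilon$. Call $(c,q)$ *good* if
$$\frac1J\sum_ng_c(z_n)\,\mathbb I\big(\bar g(z_n)\le\Lambda\big)\ge\frac14.$$
By (4), a good pair has $w_ch_{c,q}\le4\Lambda s_cW_{i,q}$.

We first show that most of the mass is good. We have
$$\sum_cu_c\int g_c\,\mathbb I(\bar g>\Lambda)\,d\nu\le\frac1\Lambda\int\bar g^2\,d\nu\le\varepsilon.$$
So the pairs with $\int g_c\mathbb I(\bar g>\Lambda)\,d\nu>1/2$ have total mass at most $2\varepsilon V_t$. By (3), every other pair fails to be good with probability at most $e^{-J/(32\bar\chi)}\le\varepsilon/(40T)$. By Markov's inequality, the good pairs have mass at least $(1-3\varepsilon)V_t$, except with probability $1/(40T)$.

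Now fix the grids, and let $G_c$ be the mass of the good pairs with history $c$. Then
$$V_{t+1}\ge\sum_c\zeta_cG_c=\frac1N\sum_{n=1}^NU_n,$$
where $U_n$ is the sum over $i$ of $G_c/s_c$, evaluated at the $n$th history drawn for $i$. The $U_n$ are i.i.d., lie in $[0,4\Lambda V_t]$ and have mean $\sum_cG_c\le V_t$. By (3), their average falls more than $\varepsilon V_t$ below its mean with probability at most $e^{-N\varepsilon^2/(8\Lambda)}\le1/(40T)$.

Thus, with probability at least $19/20$, we have $V_{t+1}\ge(1-4\varepsilon)V_t\ge e^{-8\varepsilon}V_t$ for every $t<T$. ∎

## 3 Model-specific bounds

It remains to bound $\chi_t$.

**Lemma 7.** *Let $Z\sim N(0,I)$ be jointly Gaussian with a vector $Y$, and let the law of $Z$ given $Y$ be $N(\mu,C)$ with $C$ nonsingular. Let $g$ be its density with respect to $\nu=N(0,I)$. Then*
$$\int g^2\,d\nu\le(\det C)^{-1/2}e^{|\mu|^2},\qquad\mathbb E\int g^2\,d\nu=(\det C)^{-1}.$$

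*Proof.* After a rotation, $C$ is diagonal, with entries in $(0,1]$. Since $\mu\sim N(0,I-C)$, it suffices to treat one coordinate, with conditional variance $v$. Direct integration gives
$$\int g^2\,d\nu=\frac1{\sqrt{v(2-v)}}\exp\Big(\frac{\mu^2}{2-v}\Big)\le v^{-1/2}e^{\mu^2}.$$
For $\mu\sim N(0,1-v)$, the exponential factor in the exact expression has mean $\sqrt{(2-v)/v}$. ∎

### 3.1 AR(1) regimes

Only one regime is observed at each time, so most regimes were last seen long ago. This is why $k$ drops out of the bounds.

**Lemma 8.** *If $|y_{s,r_s}|\le A$ whenever $r_s\le k$, then $\chi_t(r)\le\Gamma^{1+4A^2}$. If $(R,X)$ is generated by the model, then $\mathbb E\chi_t(R)\le\Gamma^2$.*

*Proof.* Fix $r$ and an AR(1) regime $j\ne r_t$. Suppose that the nearest visits to $j$ are at times $t-n_j$ and $t+n'_j$, with standardised values $y$ and $y'$. Put $\rho=\phi_j^{n_j}$ and $\rho'=\phi_j^{n'_j}$, taking the value 0 if there is no such visit.

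Given $r$ and $x$, the coordinates of $Z$ are independent, and coordinate $j$ is $N(\mu_j,v_j)$ with
$$v_j=\frac{(1-\rho^2)(1-\rho'^2)}{1-\rho^2\rho'^2},\qquad\mu_j=\frac{\rho(1-\rho'^2)y+\rho'(1-\rho^2)y'}{1-\rho^2\rho'^2}.$$
In particular,
$$|\mu_j|\le A\,\frac{|\rho|+|\rho'|}{1+|\rho\rho'|}.\tag{6}$$
Let $G_j=(1-\rho^2)^{-1}(1-\rho'^2)^{-1}$. Then $1/v_j\le G_j$ and $\mu_j^2\le2A^2(\rho^2+\rho'^2)\le2A^2\log G_j$.

The lags $n_j$ are distinct positive integers, and so are the lags $n'_j$. Hence $\prod_jG_j\le\Gamma^2$. Both claims follow from Lemma 7, the second after conditioning on $R$. ∎

*Proof of Theorem 1(i)–(iii).* For (i), put $\bar\chi=\Gamma^{1+4A^2}$ and take
$$N=\lceil1280\,T\bar\chi/\varepsilon^2\rceil,\qquad J=\lceil8\bar\chi\log(160T/\varepsilon)\rceil.$$
Then $\delta\le1/20$ in Theorem 5. For (ii), apply Theorem 6 with $\varepsilon/8$ in place of $\varepsilon$.

For (iii), put $Q=T\Gamma^2/\eta$. By Lemma 8 and Markov's inequality, $\sum_{t<T}\mathbb E[\chi_t\mid x]\le Q$ outside a set of data of probability $\eta$. Since $e^{-J/(8\chi)}\le8\chi/J$, the choices $N=\lceil1280Q/\varepsilon^2\rceil$ and $J=\lceil1280Q/\varepsilon\rceil$ give $\delta\le1/20$.

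The costs follow from Lemma 3. ∎

### 3.2 Data with spikes

For a threshold $a$, call a path *restricted* if $|y_{t,r_t}|\le a$ whenever $r_t\le k$. Let $L^a$ be the sum of $f(r,x)$ over restricted paths.

**Lemma 9.** *Assume the spike condition. If*
$$a^2\ge\max\Big\{A_0^2,\ (32\beta\tau^5)^2,\ 32\tau^5\log\frac{2k(T+1)\sqrt\tau}{p_*^2\,\varepsilon}\Big\},$$
*then $(1-\varepsilon/2)L\le L^a\le L$.*

*Proof.* Call a visit $r_t=j\le k$ *large* if $|y_{t,j}|>a$. For each such pair $(t,j)$, fix an i.i.d. regime supplied by the spike condition. Map a path $r$ to a restricted path $r'$ by moving every large visit to that regime.

Consider the standardised values at the large visits to regime $j$, conditionally on those at its other visits. They are Gaussian. By the Markov property and (6), the conditional mean $\mu_t$ at a large visit satisfies $|\mu_t|\le a\,(1-1/(2\tau^2))$, because
$$1-\frac{u+u'}{1+uu'}=\frac{(1-u)(1-u')}{1+uu'}\ge\frac1{2\tau^2}\qquad\text{for }0\le u,u'\le\phi.$$
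Hence $|y_{t,j}-\mu_t|\ge|y_{t,j}|/(2\tau^2)$.

The spectral density of $Y^j$ shows that all its covariance matrices have eigenvalues in $[1/(2\tau),2\tau]$. The same is then true of its conditional covariance matrices. So the conditional density of the large observations, in the original units, is at most
$$\prod_t\sigma_j^{-1}\sqrt\tau\,\exp\big(-y_{t,j}^2/(16\tau^5)\big).$$

Each move changes at most two factors in the probability of the path. If $r$ has $n$ large visits, it follows that $f(r,x)\le\gamma^nf(r',x)$, where
$$\gamma=\frac{\sqrt\tau}{p_*^2}\sup_{y>a}\exp\Big(\beta y-\frac{y^2}{16\tau^5}\Big)\le\frac{\sqrt\tau}{p_*^2}\,e^{-a^2/(32\tau^5)}\le\frac\varepsilon{2k(T+1)}.$$
The path $r$ is determined by $r'$ and the times and regimes of its large visits. Therefore $L\le(1+k\gamma)^{T+1}L^a\le e^{\varepsilon/2}L^a$. ∎

*Proof of Theorem 1(iv).* Take the smallest $a$ allowed by Lemma 9, and give weight zero to every extension that creates a large visit. This multiplies $f$ by indicators depending on single times, so (2) remains valid. By Lemma 8 and (1), all remaining paths have $\chi_t\le\exp(\tau(1+4a^2))$. For fixed $\tau$, $A_0$ and $\beta$, this is polynomial in $kT/(p_*\varepsilon)$. Now approximate $L^a$ with relative error $\varepsilon/2$, as in part (i). ∎

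### 3.3 Regimes of higher order

The authors of [1] expect their methods to extend to more general autoregressions. The obstacle is that an AR(2) process observed with gaps is not summarised by the time of its last observation. Algorithm 1 does extend.

Let $\{Z_t\}$ be a stationary Gaussian Markov process in $\mathbb R^d$, with $Z_t\sim N(0,I)$ and $\|\mathrm{Cov}(Z_s,Z_t)\|\le C_0\lambda^{|s-t|}$ for some $\lambda<1$. In place of the AR(1) processes, take
$$Y^j_t=\theta_j^\top Z_t+\omega_j\xi^j_t,\qquad|\theta_j|^2+\omega_j^2=1,\qquad\omega_j\ge\omega>0,$$
where the $\xi^j_t$ are independent standard Gaussian variables. This is a switching-observation model in the sense of [19].

It includes independent Gaussian ARMA regimes with positive spectral densities, and hence all stationary Gaussian AR($p$) regimes. Indeed, each such process is the sum of white noise and another ARMA process, and we can stack the state vectors of the latter. The constants $C_0$, $\lambda$ and $\omega$ are then those of the worst single regime.

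Equation (2) holds with $Z=Z_t$, and $a_c$ is computed by the Kalman filter.

**Corollary 10.** *There is a constant $G$, depending only on $C_0$, $\lambda$ and $\omega$, such that $\chi_t(r)\le Ge^{GA^2}$ for all data, and $\mathbb E\chi_t(R)\le G$ under the model. For fixed $C_0$, $\lambda$ and $\omega$, the likelihood can therefore be approximated with relative error $\varepsilon$ in time polynomial in $M$, $T$, $d$ and $1/\varepsilon$. This holds for all data with $A^2=\mathcal O(\log T)$, and for model-generated data outside a set of any fixed positive probability.*

*Proof.* Fix $r$, and let $Y$ be the vector of the $Y^{r_s}_s$ with $r_s\le k$, with observed value $y$. Put $\Sigma=\mathrm{Cov}(Y)$ and $H=\mathrm{Cov}(Y,Z_t)$. Row $s$ of $H$ has norm at most $C_0\lambda^{|s-t|}$.

The residual $Y-HZ_t$ is independent of $Z_t$, and its covariance matrix is at least $\omega^2I$. So the conditional covariance matrix $C$ of $Z_t$ satisfies $C^{-1}\preceq I+H^\top H/\omega^2$. By Hadamard's inequality,
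$$\det C^{-1}\le\det\big(I+HH^\top/\omega^2\big)\le\prod_{n\in\mathbb Z}\big(1+C_0^2\lambda^{2|n|}/\omega^2\big)<\infty.$$

To bound the conditional mean $\mu=H^\top\Sigma^{-1}y$, we use the weighting argument of Combes and Thomas [20]. Choose $\varrho\in(\lambda,1)$ so close to 1 that $\sum_{n\in\mathbb Z}C_0\lambda^{|n|}(\varrho^{-|n|}-1)\le\omega^2/2$, and put $D=\mathrm{diag}(\varrho^{|s-t|})$. Bounding row and column sums gives $\|D\Sigma D^{-1}-\Sigma\|\le\omega^2/2$. Since $\Sigma\succeq\omega^2I$, we obtain $\|D\Sigma^{-1}D^{-1}\|\le2/\omega^2$. Therefore
$$|\mu|^2\le\frac4{\omega^4}\,\|D^{-1}H\|^2\,|Dy|^2\le\frac{4C_0^2A^2}{\omega^4}\sum_{n\in\mathbb Z}(\lambda/\varrho)^{2|n|}\sum_{n\in\mathbb Z}\varrho^{2|n|}.$$
Lemma 7 gives the bounds on $\chi_t$. The rest follows from Theorem 5, as in Section 3.1, with $d^3$ replacing $k$ in the cost. ∎

## 4 The E-step

The EM algorithm of [1] requires two families of smoothed probabilities. The first consists of the $\mathbb P(R_{t-1}=i,R_t=j\mid x)$. The second gives the posterior probability that $R_t=j$ and that the previous visit to $j$ occurred at a given time, or did not occur. Both can be read from the final list of histories, so no backward recursion is needed.

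**Corollary 11.** *In the settings of Theorem 1(i), (iii) and (iv), all these probabilities can be computed simultaneously with additive error $\mathcal O(\varepsilon)$, with probability at least $0.9$. The cost is that of Theorem 1 multiplied by $\mathcal O(\log(2MT))$.*

*Proof.* Each probability has the form $L(\psi)/L$ for an indicator $\psi$. By Theorem 5, with probability at least $0.9$,
$$\Big|\frac{\widehat L(\psi)}{\widehat L}-\frac{L(\psi)}L\Big|\le\frac{2\varepsilon}{1-\varepsilon}\le4\varepsilon.$$
There are $\mathcal O(M^2T^2)$ such indicators, and one pass through the final histories evaluates them all. Take the median of $\mathcal O(\log(2MT))$ independent runs for each, and apply Hoeffding's inequality and a union bound.

In setting (iv), Lemma 9 shows that restricting the paths changes each probability by at most $\varepsilon/2$. ∎

## 5 Lower bounds

An AR(1) regime with long memory behaves like a register that holds one value. We use the i.i.d. regimes to force the hidden chain to read these registers.

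### 5.1 Encoding constraints in the data

Consider $k$ registers taking values in $\{0,1/d,\dots,(d-1)/d\}$, where $d\ge2$. A *constraint* is a nonempty list of at most $K$ distinct pairs (register, value). It is satisfied by an assignment of values to the registers if one of its pairs agrees with that assignment. Given $m$ constraints, a *selection* chooses one pair from each. A register is *inconsistent* in a selection if it receives two different values.

The model has $k$ AR(1) regimes with mean 0, variance 1 and coefficient $\phi=1-1/\tau$, and $k+3$ i.i.d. regimes. The chain starts in End.

| Regime | Law of the observation | Next regime |
|---|---|---|
| End | uniform on $[1,2]$ | Search |
| Search | uniform on $[-1,1]$ | Search with probability $1/2$; each Gate $j$ with probability $1/(2k)$ |
| Gate $j$ | uniform on $(-j/k,\,-(j-1)/k)$ | AR $j$ |
| AR $j$ | $Y^j_t$ | Done |
| Done | uniform on $[-1,1]$ | Done or End, each with probability $1/2$ |

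The data begin with $x_0=3/2$ and continue with one block for each constraint. A block starts with one or more zeros. For each pair $(j,v)$ in the constraint, it then contains the marker $-(2j-1)/(2k)$ followed by the value $v$. It ends with $0$ and $3/2$. The amplitude is $3/2$.

Put $L_0=4^{3m-T}(2\pi e)^{-m/2}$.

**Lemma 12.** *Paths of positive density correspond bijectively to selections. Suppose that values listed for the same register in different blocks are at least $\ell\ge1$ time steps apart, where $\ell\le T$, and that, for some $H>0$,*
$$T\le\frac\tau{2d},\qquad\frac{H\tau}{16d^2T}\ge m\log\big(60K\sqrt{\tau/\ell}\big).\tag{7}$$
*Then a selection with no inconsistent register contributes at least $L_0$ to the likelihood. The selections with at least $H$ inconsistent registers together contribute at most $L_0/12$.*

*Proof.* A path enters each block in Search, which cannot emit $3/2$. It must therefore leave through some Gate $j$, and can do so only at a marker for $j$. Regime AR $j$ emits the next value. The path then stays in Done until the final $3/2$, which only End can emit. This proves the bijection.

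In a block of length $n$, the transition probabilities and i.i.d. densities multiply to $4^{3-n}$, whichever pair is chosen. So a selection contributes $4^{3m-T}$ times a product of $m$ Gaussian factors.

A first visit to a register gives a factor between $(2\pi e)^{-1/2}$ and 1. A later visit, with value $v'$, previous value $v$ and lag $n\in[\ell,T]$, gives
$$\frac1{\sqrt{2\pi(1-\rho^2)}}\exp\Big(-\frac{(v'-\rho v)^2}{2(1-\rho^2)}\Big),\qquad\rho=\phi^n.\tag{8}$$
Here $1-\rho\le T/\tau\le1/(2d)$ and $\ell/\tau\le1-\rho^2\le2T/\tau$.

If $v'=v$, then (8) lies between $(2\pi e)^{-1/2}$ and $\sqrt{\tau/\ell}$. This proves the lower bound. If $v'\ne v$, then $|v'-\rho v|\ge1/(2d)$, and (8) is at most $\sqrt{\tau/\ell}\,\exp(-\tau/(16d^2T))$.

There are at most $K^m$ selections. By (7), those with at least $H$ inconsistent registers contribute at most $4^{3m-T}60^{-m}\le L_0/12$. ∎

### 5.2 Proof of Theorem 2

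*Part (i).* Let $C$ be a large absolute integer constant. We use $k'$ registers, $d$ values and memory $\tau'$, where
$$k'=\Big\lfloor\frac\kappa{64C}\Big\rfloor,\qquad d=\Big\lfloor\Big(\frac\tau{4Ck'}\Big)^{1/4}\Big\rfloor,\qquad\ell=4k'd,\qquad\tau'=Cd^3\ell\le\tau.$$
If $\kappa\ge64C$, then $k'\ge\kappa/(128C)$ and $d\ge\max\{2,(\tau/\kappa)^{1/4}\}$. By (1), $k'\log d$ is at least a constant multiple of $\log\Gamma$.

The first $k'$ constraints allow any value: constraint $j$ lists all $d$ pairs for register $j$. They are followed by $\ell$ extra zeros and $k'$ further constraints. These depend on an assignment $v$, the $j$th listing only $(j,v_j)$. Then $m=2k'$, $K=d$ and $T\le3\ell$. With $H=k'/8$ and memory $\tau'$, the second inequality in (7) follows from
$$Cd\ge768\log\big(60\sqrt C\,d^{5/2}\big).$$
For large $C$, this and the first inequality in (7) hold for all $d\ge2$.

Consider the time at which the first $k'$ blocks end. Histories of positive density correspond to assignments $u$. The set $\mathcal U$ of stored histories has a law that does not depend on $v$.

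Call $u$ *near* $v$ if they differ in fewer than $k'/8$ registers. By Lemma 12, the histories that are not near $v$ contribute at most $L/12$ to the likelihood. Pruning does not increase expected weights. By Markov's inequality, the probability that $\widehat L\ge L/2$ while $\mathcal U$ contains no history near $v$ is therefore at most $1/6$. Hence, for every $v$, the set $\mathcal U$ contains a history near $v$ with probability at least $1/2$.

The binary entropy of $1/8$ is less than $5/8$. So each $u$ is near at most $2^{5k'/8}d^{k'/8}\le d^{3k'/4}$ assignments. Summing over all $d^{k'}$ assignments $v$ gives
$$\mathbb E|\mathcal U|\ge\tfrac12d^{k'/4}\ge\tfrac12\Gamma^c.$$

*Part (ii).* We use the nearly linear PCP theorem [21], with the bounded-occurrence reduction of [22]. There are constants $\gamma,\Delta>0$ and a polynomial-time map taking a 3CNF formula with $m_0$ clauses to one with $m\le m_0\,\mathrm{polylog}\,m_0$ clauses, in which each variable occurs at most $\Delta$ times. Satisfiable formulas remain satisfiable. Otherwise, every assignment falsifies at least $\gamma m$ of the new clauses.

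Use one register for each of the $k\le3m$ variables, with $d=2$, and one constraint for each clause, with $K=3$. Colour the clauses greedily with $3\Delta$ colours, so that clauses of the same colour share no variable. List them colour by colour, and put $\ell=9k$ extra zeros before each colour. Each colour has at most $k$ blocks, of length at most 9 before this padding, so $T\le6\Delta\ell$.

Any selection yields an assignment satisfying every clause whose chosen register is consistent. In the unsatisfiable case, every selection therefore has at least $H=\gamma m/\Delta$ inconsistent registers. Condition (7) holds with $\tau=C\ell$, for a large constant $C$. By Lemma 12, $L\ge L_0$ in the satisfiable case and $L\le L_0/12$ otherwise.

Finally, add zeros at the start of the first block until the length is $\lceil\exp(\tau^{1/(1+\eta)})\rceil$. This multiplies $L$ and $L_0$ by the same factor. A polynomial-time approximation within a factor 2 would decide the original formula in time $\exp(\mathcal O(m_0^{1-\eta'}))$, for some $\eta'>0$.

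*Part (iii).* The Hitting Set problem asks whether $m$ given nonempty subsets of a $d$-element set can all be met by at most $k$ elements. It is NP-hard, and W[2]-hard with parameter $k$ [23].

Identify the elements with the $d$ values. For each subset, form the constraint listing all pairs $(j,v)$ with $j\le k$ and $v$ in the subset. A selection with no inconsistent register exists exactly when a hitting set does. Here $K\le T\le m(2kd+3)$. Condition (7) holds with $\ell=H=1$ and $\tau=C(dmT)^3$, for a large constant $C$. Lemma 12 again separates the two cases by a factor 12.

*Part (iv).* Take the instance from part (iii), and let $F(z)$ be its likelihood when the common coefficient $\phi$ is replaced by $z$, the stationary variance remaining 1. It suffices to compute $F(\phi)$ with additive error $L_0/3$, given precise values of $F$ on $[0,1/2]$.

By (8), $F$ is analytic in the unit disc. For $|z|\le z_0:=1-1/(2\tau)$, each factor (8) has modulus at most $e^{5\tau}$, so $|F(z)|\le U:=(Ke^{5\tau})^m$. Let $P$ be the Taylor polynomial of $F$ of degree $D$. Since $\phi/z_0\le1-1/(2\tau)$, Cauchy's estimates give
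$$|F(z)-P(z)|\le2\tau U\,(|z|/z_0)^{D+1}\qquad\text{for }|z|\le\phi.$$
As $\log(U/L_0)$ is polynomial in the size of the instance, a polynomial value of $D$ makes this at most $L_0/9$ at $z=\phi$.

We recover $P(\phi)$ by Lagrange interpolation at the nodes $0,\delta,\dots,D\delta$, where $D\delta\le1/2$. Each of the $D+1$ interpolation coefficients has modulus at most $\delta^{-D}$. Using $F$ in place of $P$ at the nodes therefore causes an error of at most
$$(D+1)\,\delta^{-D}\cdot2\tau U(2D\delta)^{D+1}=2\tau U(D+1)(2D)^{D+1}\,\delta.$$
This is at most $L_0/9$ for a power of two $\delta$ with polynomially many digits. A relative error $2^{-p}$ at the nodes adds at most $(D+1)\delta^{-D}U2^{-p}$, which is at most $L_0/9$ for a polynomial value of $p$. ∎

## 6 Conclusions

For independent-regime models with bounded memory, approximate likelihood evaluation need not be exponential in the number of AR(1) regimes. Under the conditions of Theorem 1, the likelihood and the E-step can be approximated in polynomial time. For bounded or model-generated data, the same is true of the likelihood with uniformly stable Gaussian regimes of higher order. On bounded data, the cost of pruning filters is governed by $\Gamma$, from above and from below. Under the randomised Satisfiability Hypothesis, polynomial time for general algorithms ends between memory $\log T$ and $(\log T)^{1+\eta}$.

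The results have limits. The exponents and constants are not optimised, and we report no numerical experiments. For a single AR(1) regime, the exact algorithm of [1] remains preferable. We have not analysed the EM iteration when its E-step is approximate. The lower bounds use specially constructed data, sparse transition matrices and uniform i.i.d. regimes. We do not know whether the dependence on $\Gamma$ in Theorem 1(iii), for data generated by the model, is necessary.
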